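# Lower bounds on the fluctuations of the time at which $N$ vicious walkers with arbitrary end-points reach their maximal height

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ non-intersecting Brownian bridges with equal diffusion constants on the unit time interval, with or without a wall. We ask whether some choice of end-points concentrates the time $\tau_M$ of the maximum more strongly than the watermelon does. On the logarithmic scale, none does. For every $\eta>0$, the probability that $\tau_M$ misses a window centred at $1/2$ is at least $c_\eta R_0^{1+\eta}$, where $R_0$ is the same probability for the watermelon and $c_\eta>0$ is independent of $N$, the window and the end-points. Moreover, the density of $\tau_M$ never exceeds $n^{1/3}/[\tau_M(1-\tau_M)]$, where $n=N$ without a wall and $n=2N$ with a wall. The watermelon attains this order. Both bounds rest on an exact comparison: the mean top path is most strongly curved for the watermelon. An example with three walkers shows that both bounds can fail when the diffusion constants differ.

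## I. INTRODUCTION AND MOTIVATIONS

The position of the maximum of a random curve is a sensitive probe of its correlations. For one Brownian bridge this position is uniformly distributed. For the highest of $N$ bridges which are forbidden to cross, the vicious walkers of Fisher [1], it concentrates near the middle of the time interval, because the lower paths push the top one into an arch.

We consider $N$ independent standard Brownian bridges on $[0,1]$, going from $\mathbf a$ to $\mathbf b$ and conditioned to remain in one of the two domains

$$
\begin{aligned}
\mathcal W&=\{x_1<\dots<x_N\},& n&=N &&\text{(without a wall)},\\
\mathcal W&=\{0<x_1<\dots<x_N\},& n&=2N &&\text{(with a wall)}.
\end{aligned}
$$

For $\mathbf a,\mathbf b\in\mathcal W$ we call their law $\mathbb P_{\mathbf a,\mathbf b}$. The watermelon $\mathbb P_0$ is, as usual, the weak limit of these laws on continuous paths as $\mathbf a,\mathbf b\to0$. The top path reaches its maximum $M$ at an almost surely unique time $\tau_M$. We measure the spread of this time by

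$$
R_{\mathbf a,\mathbf b}(\delta)=\mathbb P_{\mathbf a,\mathbf b}\big[\tau_M\notin(\delta,1-\delta)\big],\qquad 0<\delta<\tfrac12,
$$

and we write $R_0(\delta)$ for the watermelon in the same domain.

Rambeau and Schehr [2] computed the joint distribution of $M$ and $\tau_M$ for both watermelons. They found that early maxima are strongly suppressed. As $\tau_M\to0$, the density behaves like $\tau_M^{(N^2+N-2)/2}$ without a wall. With a wall its leading behaviour is $\exp(-\pi\sqrt{S_N/\tau_M})$, where $S_N=N(N+1)(2N+1)/6$.

For large $N$, the variable $2n^{1/3}(\tau_M-\frac12)$ converges under $\mathbb P_0$ to the end-point distribution of the directed polymer [3]. That distribution was obtained in Refs. [4–6]. For the watermelon without a wall, Nguyen and Remenik [3, Theorem 1.4] also proved

$$
c_1e^{-c_2N\varepsilon^3}\le R_0(\tfrac12-\varepsilon)\le c_3e^{-\frac{32}3N\varepsilon^3+O(N^{2/3})}
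$$

for small $\varepsilon$ and large $N\varepsilon^3$. They conjectured the constant $64/3$ in the presence of a wall.

These works rely on exact formulae for walkers which all start and end at one point. They leave open whether the concentration can be improved by using the $2N$ end-points, for instance by firing the lower walkers at the top one. We show that the watermelon is essentially the best choice. The three results below hold in both domains, for every $N\ge1$ and all $\mathbf a,\mathbf b\in\mathcal W$.

**(i) Tails.** *For every $\eta>0$ there is $c_\eta>0$, depending only on $\eta$, such that*

$$
R_{\mathbf a,\mathbf b}(\delta)\ \ge\ c_\eta\,R_0(\delta)^{1+\eta}\qquad\text{for all }0<\delta<\tfrac12. \tag{1}
$$

Since $\inf_{\mathbf a,\mathbf b}R_{\mathbf a,\mathbf b}\le R_0$, it follows that $\inf_{\mathbf a,\mathbf b}R_{\mathbf a,\mathbf b}(\delta)=R_0(\delta)^{1+o(1)}$ along any sequence of pairs $(N,\delta)$ with $R_0(\delta)\to0$. This covers moderate deviations, large deviations, and the limit $\delta\to0$ at fixed $N$ studied in Ref. [2].

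**(ii) Typical fluctuations.** *The time $\tau_M$ has a density on $(0,1)$ which satisfies*

$$
P_{\mathbf a,\mathbf b}(t)\ \le\ \frac{n^{1/3}}{t(1-t)}. \tag{2}
$$

By the convergence recalled above, the order $n^{1/3}$ cannot be lowered.

**(iii) Curvature.** *Let $m(t)=\mathbb E_{\mathbf a,\mathbf b}\,x_N(t)$ and $m_0(t)=\mathbb E_0\,x_N(t)$. Then*

$$
m\ \text{ is concave and }\ m-m_0\ \text{ is convex}. \tag{3}
$$

The bounds (1) and (2) pass to mixtures. They also pass to weak limits under which the maximum is unique. They therefore apply to partly coinciding end-points and to random ones, including the "stars" of Ref. [2] and Dyson's Brownian motion with $\beta=2$.

The proofs use no formula for the law of $\tau_M$, but they borrow several ideas. The mechanism behind (3) is the gap monotonicity of Aggarwal and Huang [7, Proposition 5.1], a companion of the height monotonicity of Corwin and Hammond [8]. We prove the version for soft interactions that we need. Fluctuations around the mean are controlled by Hargé's inequality [9], which Wu [10] applied to non-intersecting paths. The deformation used in Section IV A comes from the tangent method of Colomo and Sportiello [11], which Ganguly and Hegde [12] applied to line ensembles.

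Section II sets up the method and proves (3). Section III proves (2) and Section IV proves (1). Section V gives the example with unequal diffusion constants, and Section VI concludes. Auxiliary estimates are collected in the appendices.

## II. COMPARISON OF VICIOUS BROWNIAN PATHS WITH THE WATERMELON

### A. Notation and three inequalities

Let $\mathbb Q$ be the law of the independent bridges and $\Omega$ the event that they remain in $\mathcal W$, so that $\mathbb P_{\mathbf a,\mathbf b}=\mathbb Q[\,\cdot\,|\Omega]$. We drop the indices $\mathbf a,\mathbf b$ when they are fixed, and we set

$$
\ell(t)=(1-t)a_N+tb_N,\qquad \bar x=x_N-m,\qquad \sigma(t)=\sqrt{t(1-t)}.
$$

For a continuous, piecewise smooth function $h$ with compact support in $(0,1)$, we write $\langle h,f\rangle=-\int f\,dh'$. This equals $\int h'f'\,dt$ when $f$ is locally Lipschitz. We put $\|h\|^2=\langle h,h\rangle$.

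*Positive correlations.* Increasing events are positively correlated under each of the following laws: a Brownian bridge, a Brownian bridge conditioned to stay below a level on a subinterval, $\mathbb P_{\mathbf a,\mathbf b}$, and $\mathbb P_0$ (Appendix A). Given the lower paths, $x_N$ is a bridge conditioned on an increasing event. It therefore stochastically dominates a free bridge. The same holds on any subinterval, given $x_N$ outside it.

*Convex comparison.* Let $Z$ be a standard Brownian motion. For every continuous convex functional $\Phi\ge0$ of at most exponential growth, one has (Appendix A)

$$
\mathbb E\,\Phi(\bar x)\le \mathbb E\,\Phi(Z). \tag{4}
$$

We use three consequences, in which $t<t'$ and $j\ge0$:

$$
\begin{gathered}
\mathbb E\langle h,\bar x\rangle^2\le\|h\|^2,\qquad
\mathbb E\Big[\max_{[t,t']}\bar x-\bar x(t)\Big]\le\sqrt{t'-t},\\
\mathbb P\Big[\max_{[0,\delta]}\bar x\ge j\sqrt\delta\Big]\le2e^{-j^2/2}.
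\end{gathered}\tag{5}
$$

The last one follows from $\mathbb E\exp(z\max_{[0,\delta]}Z)\le2e^{z^2\delta/2}$ and Markov's inequality.

*Lifting the top path.* If $h\ge0$, replacing $x_N$ by $x_N+h$ maps $\Omega$ into itself. The Cameron–Martin formula for $\mathbb Q$ then gives, for any measurable set of paths $\mathcal A$,

$$
\mathbb P[x_N\in\mathcal A]\ \ge\ \mathbb E\Big[\mathbf 1_{\{x_N+h\in\mathcal A\}}\;e^{-\langle h,x_N\rangle-\|h\|^2/2}\Big]. \tag{6}
$$

### B. The watermelon at a fixed time

Under $\mathbb P_0$, the law of $\lambda=x_N(t)/\sigma(t)$ does not depend on $t$, so $m_0=(\mathbb E_0\lambda)\,\sigma$. Let

$$
I(s)=\sinh2s-2s .
$$

In Appendix B we show that, in both domains and with an absolute constant $C$,

$$
\mathbb E_0\lambda\le2\sqrt{n-1}, \tag{7}
$$

$$
\mathbb P_0[\lambda\ge2\sqrt n\cosh s]\le2e^{-nI(s)},\qquad s\ge0, \tag{8}
$$

$$
\mathbb P_0[\lambda\le2\sqrt n(1-y)]\le Ce^{-n^2y^3/C},\qquad 0<y\le1. \tag{9}
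$$

We will often parametrize time by

$$
t(u)=\frac{1+\tanh u}2,\qquad\text{so that}\qquad\sigma(t(u))=\frac1{2\cosh u}.
$$

### C. Curvature of the mean top path

Fix $0<\epsilon<1$. We compare the end-points $(\mathbf a,\mathbf b)$ with $(\epsilon\mathbf a,\epsilon\mathbf b)$, and mark the second system by a tilde. The gaps are $g_i=x_i-x_{i-1}$ for $2\le i\le N$, together with $g_1=x_1$ if there is a wall. Below, terms which refer to any other gap are to be omitted.

We first regularize the model. Time is restricted to a dyadic grid of mesh $1/L$, with Laplacian

$$
\Delta f(t)=L\,[f(t+1/L)-2f(t)+f(t-1/L)].
$$

The constraint is replaced by the potential $V(g)=\frac A2\min(g,0)^2$. The values at the interior grid points then have weight $e^{-\mathcal H}$, where

$$
\mathcal H=\frac L2\sum_{i,t}\big[x_i(t+1/L)-x_i(t)\big]^2+\sum_{i,t}V(g_i(t)).
$$

This energy is strongly convex and has a Lipschitz gradient. The associated Langevin dynamics therefore converges in law to the normalized weight $e^{-\mathcal H}$.

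Run this dynamics for both systems with the same noise, starting from straight lines. Put $d_i=x_i-\tilde x_i$ and $\gamma_i=g_i-\tilde g_i$. We can write $V'(g_i)-V'(\tilde g_i)=\omega_i\gamma_i$ with $0\le\omega_i\le A$. The noise cancels in $d_i$, so that, with a dot denoting the derivative in Langevin time,

$$
\dot d_i=\Delta d_i-\omega_i\gamma_i+\omega_{i+1}\gamma_{i+1}. \tag{10}
$$

Hence, for $i\ge2$,

$$
\dot\gamma_i=\Delta\gamma_i-2\omega_i\gamma_i+\omega_{i-1}\gamma_{i-1}+\omega_{i+1}\gamma_{i+1}.
$$

With a wall, $\gamma_1=d_1$ obeys (10). The $\gamma_i(t)$ thus solve a linear system with bounded coefficients whose off-diagonal entries are non-negative. Their initial and boundary values are non-negative, so $\gamma_i\ge0$ at all times.

Equation (10) now gives $\dot d_N\le\Delta d_N$, and the maximum principle yields $d_N\le(1-\epsilon)\ell$. In equilibrium we obtain two inequalities in the sense of stochastic order:

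$$
\tilde g_N\le_{\rm st} g_N,\qquad x_N-\ell\le_{\rm st}\tilde x_N-\epsilon\ell. \tag{11}
$$

In equilibrium $\mathbb E[\partial\mathcal H/\partial x_N(t)]=0$, that is,

$$
\Delta\,\mathbb E x_N(t)=\mathbb E\,V'(g_N(t)).
$$

The curvature of the mean top path is therefore set by the mean force exerted from below. Since $V'$ is non-decreasing and non-positive, (11) implies

$$
\Delta\,\mathbb E\tilde x_N\le\Delta\,\mathbb Ex_N\le0. \tag{12}
$$

It remains to remove the regularization. As $A\to\infty$, the measure and its moments converge to those of $\mathbb Q$ conditioned on the constraint at the grid times. As $L\to\infty$, these conditioned laws converge to $\mathbb P_{\mathbf a,\mathbf b}$, with uniformly bounded densities relative to $\mathbb Q$ (Appendix A). By (12), $m$ is concave and $m-\tilde m$ is convex.

Finally let $\epsilon\to0$. The variances of $\tilde x_N(t)$ are bounded by (4), so weak convergence implies $\tilde m(t)\to m_0(t)$. This proves (3). The same limits in (11) give

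$$
(x_N-\ell\ \text{ under }\mathbb P_{\mathbf a,\mathbf b})\ \le_{\rm st}\ (x_N\ \text{ under }\mathbb P_0). \tag{13}
$$

Combining (3) with (7), we obtain for every $h\ge0$

$$
0\le\langle h,m\rangle\le2\sqrt{n-1}\,\langle h,\sigma\rangle. \tag{14}
$$

## III. DISTRIBUTION OF THE POSITION OF THE MAXIMUM: THE DENSITY

Fix $0<t_-<t<t_+<1$. Let $t'=t+\varepsilon<t_+$ and $H=\max_{[t,t']}x_N$. If $\tau_M\in[t,t']$, the top path stays below $H$ on both $(t_-,t)$ and $(t',t_+)$.

Condition on the lower paths and on $x_N$ outside these two intervals. The two pieces of $x_N$ are then independent, and each dominates a free bridge. A free bridge of duration $T$ from $y$ to $y'$ stays below $H$ with probability

$$
1-e^{-2(H-y)^+(H-y')^+/T}\le\frac2T(H-y)^+(H-y')^+ .
$$

With $Y=[H-x_N(t)][H-x_N(t')]$, it follows that

$$
\mathbb P\big[\tau_M\in[t,t']\big]\le4\,\mathbb E\left[Y\,\frac{(H-x_N(t_-))^+}{t-t_-}\,\frac{(H-x_N(t_+))^+}{t_+-t'}\right]. \tag{15}
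$$

The same formula for the free bridge shows that, under $\mathbb Q$, the variable $Y$ is exponential with mean $\varepsilon/2$ and is independent of all the paths outside $(t,t')$. Define

$$
v_\pm=\frac{x_N(t)-x_N(t_\pm)}{|t-t_\pm|},\qquad U=(v_-)^+(v_+)^+ .
$$

As $\varepsilon\to0$, the product of the two fractions in (15) tends to $U$ in $L^2(\mathbb Q)$. By the Cauchy–Schwarz inequality, the right side of (15) equals $4\mathbb E[YU]+o(\varepsilon)$.

Let $\Omega_\varepsilon\supset\Omega$ be the event that the constraint holds outside $(t,t')$. These events decrease to $\Omega$, so

$$
\mathbb E[YU]\le\frac{\mathbb E_{\mathbb Q}[YU\mathbf 1_{\Omega_\varepsilon}]}{\mathbb Q[\Omega]}
=\frac\varepsilon2\,\frac{\mathbb E_{\mathbb Q}[U\mathbf 1_{\Omega_\varepsilon}]}{\mathbb Q[\Omega]}
=\frac\varepsilon2\,\mathbb EU+o(\varepsilon).
$$

Now $U\le(v_-+v_+)^2/4$. Moreover $v_-+v_+=\langle h,x_N\rangle$, where $h$ is the tent function supported on $[t_-,t_+]$ with $h(t)=1$. Equations (5) and (14) give

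$$
\limsup_{\varepsilon\to0}\frac{\mathbb P\big[\tau_M\in[t,t+\varepsilon]\big]}\varepsilon
\le\frac12\Big[\|h\|^2+4(n-1)\langle h,\sigma\rangle^2\Big]. \tag{16}
$$

Take $t=t(u)$ and $t_\pm=t(u\pm w)$, and put $z=\tanh(w/2)$. By Appendix C, the right side of (16) is

$$
\frac1{4t(1-t)}\Big[\frac1z+z+8(n-1)z^2\Big].
$$

Choose $z=\frac25n^{-1/3}$. Since $z-8z^2\le\frac1{32}$, the bracket is at most $3.78\,n^{1/3}+\frac1{32}<4n^{1/3}$.

The distribution function of $\tau_M$ is therefore continuous on $(0,1)$, and its upper right derivative is everywhere at most $n^{1/3}/[t(1-t)]$. This proves (2).

## IV. DISTRIBUTION OF THE POSITION OF THE MAXIMUM: THE TAILS

We treat two ranges of $\delta$ separately. When $\delta$ is bounded away from zero, it suffices to lift the top path. When $\delta$ is very small, it also pays to push all $N$ paths down, and we then compare with the watermelon directly.

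In Subsections A and B we write $\delta=t(-s)$ and prove the following. For any $s_0>0$ and $\eta'\in(0,1)$ there are $c,C>0$, depending only on $s_0$ and $\eta'$, such that

$$
R_{\mathbf a,\mathbf b}(\delta)\ge c\,e^{-(1+\eta')nI(s)},\qquad
R_0(\delta)\le C\,e^{-(1-\eta')nI(s)}\qquad(0<s\le s_0). \tag{17}
$$

The function $I(s)/s^3$ is positive, continuous and increasing on $[0,\infty)$. In particular $I(\rho s)/I(s)\to1$ as $\rho\to1$, uniformly in $0<s\le s_0$.

### A. Arbitrary end-points: lifting the top path

Let $m_*=2\sqrt n\,\sigma$. By (3) and (7), both $m$ and $m_*-m$ are concave. Their sum is smooth, so both are differentiable on $(0,1)$. After reversing time if necessary, we may assume $m'(\frac12)\le0$. Since $m_*'(\frac12)=0$,

$$
m-m_*\ \text{is non-increasing on }[0,\tfrac12],\qquad m\ \text{is non-increasing on }[\tfrac12,1]. \tag{18}
$$

Let $\theta\in(0,1)$ and $K>0$ be parameters, and set

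$$
\kappa=\theta s+Kn^{-1/3},\qquad u_1=-s-\kappa,\qquad t_1=t(u_1),\qquad w=s+2\kappa.
$$

We lift the top path by

$$
h(t(u))=\sqrt n\;\frac{\cosh\big((w-|u-u_1|)^+\big)-1}{\cosh u}\ \ge0. \tag{19}
$$

On the support of $h$, the graph of $m_*+h$ consists of the tangents to $m_*$ at the times $t(u_1\pm w)$. These tangents meet at $t_1$. Appendix C shows that

$$
\langle h,m_*\rangle+\tfrac12\|h\|^2=nI(w). \tag{20}
$$

In particular $\|h\|^2\le2nI(w)$. Also $\langle h,m\rangle\le\langle h,m_*\rangle$, by (14).

Since $u_1+w=\kappa>0$, the function $m_*+h$ has slope $-2\sqrt n\sinh\kappa$ on $[t_1,\frac12]$, and $h$ is non-increasing on $[\frac12,1]$. By (18), for every $t\ge\delta$,

$$
(m+h)(t_1)-(m+h)(t)\ \ge\ \Gamma:=2\sqrt n\,(\delta-t_1)\sinh\kappa .
$$

Using $\cosh(s+\kappa)\le2\cosh s\cosh\kappa$ and $\sinh^2\kappa/\cosh\kappa\ge\cosh\kappa-1\ge\kappa^2/2$, we find

$$
\Gamma=\frac{\sqrt n\,\sinh^2\kappa}{\cosh s\,\cosh(s+\kappa)}\ge\frac{\sqrt n\,\kappa^2}{4\cosh^2s_0}.
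$$

The fluctuations are unlikely to make up this margin. Let $X=\max_{[t_1,1-\delta]}\bar x-\bar x(t_1)\ge0$. The interval $[t_1,1-\delta]$ has length at most $s+\kappa\le2\kappa/\theta$. Since $\sqrt n\,\kappa^{3/2}\ge K^{3/2}$, (5) and Markov's inequality give

$$
\mathbb P[X\ge\Gamma]\le4\cosh^2(s_0)\,\sqrt{2/\theta}\;K^{-3/2}.
$$

We fix $K=K(\theta,s_0)$ so that this is at most $\frac14$. By (5) we also have $\mathbb P[\langle h,\bar x\rangle>2\|h\|]\le\frac14$.

With probability at least $\frac12$, neither of these two events occurs. In that case $x_N+h$ is higher at $t_1$ than anywhere on $[\delta,1-\delta]$. Equations (6) and (20) now yield

$$
R_{\mathbf a,\mathbf b}(\delta)\ge\tfrac12\exp\Big(-nI(w)-2\sqrt{2nI(w)}\Big). \tag{21}
$$

Recall that $w=(1+2\theta)s+2Kn^{-1/3}$. If $2Kn^{-1/3}\le\theta s$, then $w\le(1+3\theta)s$. Otherwise $w\le K'n^{-1/3}$ with $K'=K'(\theta,s_0)$, and then $nI(w)\le I(K')$. In both cases

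$$
nI(w)\le nI\big((1+3\theta)s\big)+I(K').
$$

We insert this into (21), use $2\sqrt{2y}\le\theta y+2/\theta$, and take $\theta$ small. This gives the first inequality in (17).

### B. The watermelon: a matching upper bound

For a path $f$, write $M^-(f)=\max_{[0,\delta]}f$ and $M^+(f)=\max_{[\delta,1]}f$. For any level $r$ we claim that

$$
\mathbb P_0\big[M^-(x_N)>r,\ x_N(\tfrac12)>r\big]\le2\,\mathbb P_0[x_N(\delta)\ge r]. \tag{22}
$$

Consider first $\mathbb P_{\mathbf a,\mathbf b}$. If the event on the left occurs and $x_N(\delta)<r$, then $\delta$ lies in an excursion of $x_N$ below $r$ which is contained in $(0,\frac12)$. Reflect this excursion about $r$. The map is injective and preserves $\mathbb Q$. It raises the top path, so it preserves the constraint, and its image lies in $\{x_N(\delta)>r\}$. This proves (22) for $\mathbb P_{\mathbf a,\mathbf b}$. The left event is open and the right one is closed, so the inequality passes to $\mathbb P_0$.

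Take $r=\sqrt n\cosh((1-\theta)s)/\cosh s$. Then $r=\sqrt n(1-y)$ with $y\ge c(\theta,s_0)s^2$. By time reversal symmetry, (22), (8) and (9),

$$
\tfrac12R_0(\delta)\le\mathbb P_0[x_N(\tfrac12)\le r]+2\,\mathbb P_0[x_N(\delta)\ge r]
\le Ce^{-c'(ns^3)^2}+4e^{-nI((1-\theta)s)}.
$$

Since $I(s)\le C(s_0)s^3$, the first term is at most $C(\theta,s_0)e^{-nI(s)}$. Taking $\theta$ small gives the second inequality in (17).

### C. Maxima close to the ends of the interval

Fix $\theta\in(0,\frac13)$ and let $\delta\le\theta$. For integers $k\ge1$ define

$$
G(k)=\mathbb P_0\big[M^+(x_N)\le k\sqrt\delta\big],\qquad \Psi=\sup_{k\ge1}G(k)\,e^{-k^2/2}.
$$

We will bound both $R_{\mathbf a,\mathbf b}$ and $R_0$ in terms of $\Psi$, without evaluating it.

*Lower bound for arbitrary end-points.* After reversing time if necessary, $a_N\ge b_N$. Let $y=x_N-\ell$ and $r=k\sqrt\delta$. Since $\ell$ is non-increasing, the event $M^+(y)\le r<M^-(y)$ implies $\tau_M<\delta$.

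Given the lower paths, $y$ is a standard bridge $B$ from $0$ to $0$, conditioned on an increasing event. The event $M^-(B)>r$ is also increasing. We apply positive correlations to $B$ conditioned on $M^+(B)\le r$, and then use (13). This gives

$$
R_{\mathbf a,\mathbf b}(\delta)\ge q_k\,\mathbb P[M^+(y)\le r]\ge q_k\,G(k), \tag{23}
$$

where $q_k=\Pr[M^-(B)>r\,|\,M^+(B)\le r]$.

Let $p$ be the probability that $B$ visits $r$ and does so for the last time before $\delta$. The first passage density of the reversed bridge gives

$$
p=\int_0^\delta\frac{r\,e^{-r^2/[2t(1-t)]}}{\sqrt{2\pi t(1-t)^3}}\,dt\ \ge\ \frac{\theta k\delta}{\sqrt{2\pi}}\,e^{-k^2/[2(1-\theta)^2]},
$$

where we kept only $t\ge(1-\theta)\delta$. Furthermore

$$
\Pr[M^+(B)\le r]=p+1-e^{-2r^2}\le p+2k^2\delta .
$$

The factors $\delta$ cancel in the ratio, and

$$
q_k\ge\tfrac12\min\Big(1,\frac p{2k^2\delta}\Big)\ge c_\theta\,e^{-\alpha k^2/2},\qquad\alpha=(1-\theta)^{-3}.
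$$

Since $G\ge G^\alpha$, (23) implies

$$
R_{\mathbf a,\mathbf b}(\delta)\ge c_\theta\Psi^\alpha. \tag{24}
$$

*Upper bound for the watermelon.* If $\tau_M\le\delta$, then $M^+(x_N)\le M^-(x_N)$. We split according to the integer $k\ge1$ for which $(k-1)\sqrt\delta\le M^-(x_N)<k\sqrt\delta$. A decreasing event and an increasing event are negatively correlated, so

$$
R_0(\delta)\le2\sum_{k\ge1}G(k)\;\mathbb P_0\big[M^-(x_N)\ge(k-1)\sqrt\delta\big]. \tag{25}
$$

By (3) and (7), $m-\ell\le m_0\le2\sqrt{n\delta}$ on $[0,\delta]$. We apply the last bound in (5) and let $\mathbf a,\mathbf b\to0$. The probability in (25) is then at most

$$
2\exp\Big(-\tfrac12\big[(k-3\sqrt n)^+\big]^2\Big)\le2\,e^{9n/(2\theta)}\,e^{-(1-\theta)k^2/2}.
$$

Since $G(k)e^{-(1-\theta)k^2/2}\le\Psi^{1-2\theta}e^{-\theta k^2/2}$, summation gives

$$
R_0(\delta)\le C_\theta\,e^{9n/(2\theta)}\,\Psi^{1-2\theta}. \tag{26}
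$$

*Removal of the exponential factor.* Let $\Lambda=9/(2\theta^2)$. We claim that there is $\delta_0=\delta_0(\theta)\in(0,\theta]$ such that $\Psi\le e^{-\Lambda n}$ for all $N$ and all $\delta\le\delta_0$.

The terms with $k^2\ge2\Lambda n$ clearly obey this bound. For the others,

$$
G(k)\le\mathbb P_0\Big[\max_{[1/2,1]}x_N\le\sqrt{2\Lambda n\delta}\Big].
$$

If $\delta\le1/(8\Lambda)$, the right side is at most $\mathbb P_0[\lambda\le\sqrt n]$. By (9), this is below $e^{-\Lambda n}$ once $n\ge n_0(\Lambda)$. For each of the finitely many smaller $n$, the right side tends to zero with $\delta$. Indeed, $x_N$ dominates a free bridge, whose maximum on $[\frac12,1]$ is almost surely positive. This proves the claim.

For $\delta\le\delta_0$ we thus have $e^{9n/(2\theta)}\le\Psi^{-\theta}$, and (24) and (26) combine into

$$
R_{\mathbf a,\mathbf b}(\delta)\ge c_\theta'\,R_0(\delta)^{\alpha/(1-3\theta)}. \tag{27}
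$$

### D. The uniform bound and its limiting cases

Given $\eta>0$, choose $\theta$ such that $\alpha/(1-3\theta)\le1+\eta$. Then (27) gives (1) for $\delta\le\delta_0(\theta)$. For the remaining $\delta$, use (17) with $t(-s_0)=\delta_0$ and $(1+\eta')/(1-\eta')\le1+\eta$. This completes the proof of (1).

The optimal decay is explicit in two cases. First, suppose that $\delta=\frac12-\varepsilon$ stays away from zero and that $n\varepsilon^3\to\infty$. Then (17) gives

$$
-\ln\inf_{\mathbf a,\mathbf b}R_{\mathbf a,\mathbf b}(\tfrac12-\varepsilon)\ \sim\ n\left[\frac{4\varepsilon}{1-4\varepsilon^2}-\ln\frac{1+2\varepsilon}{1-2\varepsilon}\right]. \tag{28}
$$

For small $\varepsilon$ the right side is asymptotic to $\frac{32}3n\varepsilon^3$. The constants $32/3$ and $64/3$ of Ref. [3] are thus the largest that any end-points can produce.

Second, let $N$ be fixed and $\delta\to0$. We have $G(k)\ge F(k\sqrt\delta)$, where $F(x)=\mathbb P_0[M\le x]$.

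Without a wall, $4M^2$ is distributed as the largest of $N$ positive variables with joint density proportional to $\prod_{i<j}|y_i-y_j|\,e^{-\sum y_i/2}$ [13]. Hence $F(x)\ge c_Nx^{N(N+1)}$ for $x\le1$. Taking $k=1$ in (23) gives, for small $\delta$,

$$
\inf_{\mathbf a,\mathbf b}R_{\mathbf a,\mathbf b}(\delta)\ge c_N'\,\delta^{N(N+1)/2}. \tag{29}
$$

With a wall, $F(x)$ is proportional to $x^{-2N^2-N}\sum_{\mathbf j\in\mathbb N^N}\Pi_N(\mathbf j)^2e^{-\pi^2|\mathbf j|^2/(2x^2)}$ [14, 15], with $\Pi_N$ as in Appendix B. The term $\mathbf j=(1,\dots,N)$ gives $F(x)\ge c_Ne^{-\pi^2S_N/(2x^2)}$ for $x\le1$. Taking $k\sim(\pi^2S_N/\delta)^{1/4}$ in the definition of $\Psi$ and using (24), we get

$$
\inf_{\mathbf a,\mathbf b}R_{\mathbf a,\mathbf b}(\delta)\ge\exp\Big(-(1+o(1))\,\pi\sqrt{S_N/\delta}\Big). \tag{30}
$$

Equations (29) and (30) match the integrated forms of the two small-time laws of Ref. [2]. Neither law can be improved, even with end-points that depend on $\delta$.

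## V. THREE WALKERS WITH UNEQUAL DIFFUSION CONSTANTS

The hypothesis of equal diffusion constants cannot be dropped. Consider a watermelon without a wall made of three walkers whose variances per unit time are $1$, $D$ and $1$. Following Fisher and Gelfand [16], we map it to a planar wedge by setting

$$
\xi=\frac{x_1+x_2/D+x_3}{2+1/D},\qquad p=\frac{x_3-x_1}{\sqrt2},\qquad q=\frac{x_1-2x_2+x_3}{\sqrt{4D+2}}.
$$

Before conditioning, these are independent bridges. The last two are standard, and $\xi$ has variance at most $\frac12$ per unit time. The non-crossing condition reads $|q|<p/\sqrt{2D+1}$. It does not involve $\xi$, and it confines $(p,q)$ to a wedge of opening $\phi=2\arctan[(2D+1)^{-1/2}]$.

In polar coordinates $(\rho,\vartheta)$, the positive harmonic function of this wedge is $\rho^{\pi/\phi}\cos(\pi\vartheta/\phi)$. The corresponding Doob transform has radial drift $(\frac12+\frac\pi\phi)/\rho$. For the watermelon, $\rho$ is therefore a Bessel bridge from $0$ to $0$ of dimension $d=2+2\pi/\phi$. Inside the wedge,

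$$
x_3=\xi+\frac p{\sqrt2}+\frac q{\sqrt{4D+2}}=\xi+\frac\rho{\sqrt2}\,\big[1+O(1/D)\big],
$$

with a deterministic bound on the error term.

As $D\to\infty$ we have $d\to\infty$. Squared Bessel bridges from $0$ to $0$ are additive in the dimension, so the law of large numbers gives $\rho^2/d\to t(1-t)$, uniformly in $t$ and in probability. Hence $\sqrt{2/d}\;x_3\to\sigma$ in the same sense. Since $\sigma$ has a unique maximum,

$$
\tau_M\to\tfrac12\quad\text{in probability as }D\to\infty .
$$

One fast walker trapped between two slow ones thus makes the time of the maximum arbitrarily sharp. For large $D$ this system violates both (1) and (2) with $N=3$.

## VI. CONCLUSION

For identical vicious walkers, with or without a wall, the watermelons of Ref. [2] set the limit on how well the time of the maximum can be localized. They maximize the curvature of the mean top path exactly. They maximize the density of $\tau_M$ around $\frac12$ up to a constant factor. They minimize the probability of missing a centred window to leading order in its logarithm, uniformly in $N$ and in the window.

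We have not proved the exact inequality $R_{\mathbf a,\mathbf b}(\delta)\ge R_0(\delta)$, and we do not claim that the prefactor in (2) is optimal. It would be interesting to know whether $|\tau_M-\frac12|$ is stochastically smallest for the watermelon at every finite $N$.

## Appendix A: Correlation and convexity inequalities

Let $\Omega^L$ be the event that the paths lie in $\overline{\mathcal W}$ at the times of the dyadic grid of mesh $1/L$. These events decrease to $\Omega$ up to a $\mathbb Q$-null set, because the minimum of each gap has no atom at zero. Since $\mathbb Q[\Omega]>0$, the densities of $\mathbb Q[\,\cdot\,|\Omega^L]$ are uniformly bounded and converge almost surely to that of $\mathbb P_{\mathbf a,\mathbf b}$. The same approximation applies to a bridge conditioned to stay below a level.

The FKG inequality [17] states that if a density on $\mathbb R^d$ satisfies $f(x\vee y)f(x\wedge y)\ge f(x)f(y)$, then increasing functions are positively correlated. The grid density of independent bridges satisfies this condition. So does the indicator function of each of our constraints, since each constraint is stable under coordinatewise maxima and minima. Positive correlation of bounded continuous increasing functionals survives linear interpolation and weak limits. By monotone approximation it extends to open or closed increasing events, which are the only ones we use.

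Hargé's inequality [9, Theorem 1.1] states that if $X$ has a log-concave density with respect to the law of a Gaussian vector $X'$, then $\mathbb E\Phi(X-\mathbb EX)\le\mathbb E\Phi(X'-\mathbb EX')$ for every convex $\Phi$. The set $\Omega^L$ is convex, so this applies to the grid values. Letting $L\to\infty$ gives $\mathbb E\Phi(\bar x)\le\mathbb E\Phi(B)$ by dominated convergence, where $B$ is a standard bridge. Finally $Z(t)=B(t)+tZ(1)$ with $Z(1)$ independent of $B$, so Jensen's inequality gives (4).

## Appendix B: Estimates at a fixed time

Under $\mathbb P_0$, the vector $\mathbf x(t)/\sigma(t)$ has density proportional to $\Pi_N^2\,e^{-|\mathbf x|^2/2}$ on $\mathcal W$ [14]. Here

$$
\Pi_N=\prod_{i<j}(x_j-x_i)\ \ \text{(without a wall)},\qquad
\Pi_N=\prod_ix_i\prod_{i<j}(x_j^2-x_i^2)\ \ \text{(with a wall)}.
$$

### 1. The mean

Let $\mathbf u=\nabla\ln\Pi_N$ and $\mathbf u'=\nabla\ln\Pi_{N-1}(x_1,\dots,x_{N-1})$, and put $\mathbf v=\mathbf u-\mathbf u'$. Both polynomials are harmonic, so $\operatorname{div}\mathbf v=|\mathbf u'|^2-|\mathbf u|^2$. Their ratio is homogeneous of degree $n-1$, so $\mathbf x\cdot\mathbf v=n-1$.

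The field $\Pi_N^2\mathbf v$ is polynomial and vanishes on $\partial\mathcal W$. Integration by parts therefore gives

$$
n-1=\mathbb E_0[\operatorname{div}\mathbf v+2\mathbf u\cdot\mathbf v]=\mathbb E_0|\mathbf v|^2,\qquad
\mathbb E_0\lambda=2\mathbb E_0u_N=2\mathbb E_0v_N .
$$

The Cauchy–Schwarz inequality yields (7).

### 2. The tails

Without a wall, $\lambda$ is the largest eigenvalue $\lambda^{(N)}$ of an $N\times N$ GUE matrix, and (9) is Theorem 1 of Ledoux and Rider [18].

Inequality (8) follows from a known superadditivity argument [19]. The variable $\sqrt N\lambda^{(N)}$ has the law of the Brownian last passage time across $N$ lines in time $N$ [20]. Concatenating paths shows that $p_N=\Pr[\lambda^{(N)}\ge2\sqrt N\cosh s]$ satisfies $p_N^k\le p_{kN}$. The large deviation principle for the largest eigenvalue [21, Theorem 2.6.6] gives

$$
-\lim_{N\to\infty}N^{-1}\ln p_N=\int_2^{2\cosh s}\sqrt{y^2-4}\,dy=I(s).
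$$

Hence $p_N\le e^{-NI(s)}$ for every $N$.

With a wall, let $F_{\rm o}$ be the distribution function of $\lambda$. Let $F_{\rm e}$ be its analogue when the factor $\prod x_i^2$ is removed from the density. The probability that a $2N\times2N$ GUE matrix has its spectrum in $[-x,x]$ is the Gram determinant of the first $2N$ Hermite functions on $[-x,x]$. Separating even and odd functions gives the known factorization [22]

$$
\Pr\big[\|\mathrm{GUE}_{2N}\|\le x\big]=F_{\rm e}(x)F_{\rm o}(x).
$$

The density defining $F_{\rm e}$ satisfies the FKG condition on $\mathcal W$, because $\partial_i\partial_j\ln(x_j^2-x_i^2)\ge0$. Since $\prod x_i^2$ is increasing, $F_{\rm o}\le F_{\rm e}$. Consequently

$$
1-F_{\rm o}(x)\le2\Pr[\lambda^{(2N)}>x],\qquad F_{\rm o}(x)^2\le\Pr[\lambda^{(2N)}\le x].
$$

This gives (8) and (9) with $n=2N$.

## Appendix C: Some useful integrals

For the tent function of Section III, one has $|t_\pm-t|=\sinh w/[2\cosh u\cosh(u\pm w)]$. Therefore

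$$
\|h\|^2=\sum_\pm\frac1{|t_\pm-t|}=\frac{\coth w}{\sigma(t)^2},\qquad
\langle h,\sigma\rangle=\sum_\pm\frac{\sigma(t)-\sigma(t_\pm)}{|t_\pm-t|}=\frac{\tanh(w/2)}{\sigma(t)} .
$$

With $z=\tanh(w/2)$ one has $\coth w=\frac12(z+1/z)$.

For the function (19), note that $m_*'(t(u))=-2\sqrt n\sinh u$. The tangent to $m_*$ at the time $t(u')$ takes the value $\sqrt n\cosh(u-u')/\cosh u$ at the time $t(u)$. Hence

$$
\langle h,m_*\rangle=\int h(t(u))\,2\sqrt n\cosh u\,du=4n(\sinh w-w).
$$

On the support of $h$, the function $m_*+h$ is piecewise linear with a single kink at $t_1$. Its slope drops there by $4\sqrt n\cosh u_1\sinh w$, so

$$
\langle h,m_*+h\rangle=4n\sinh w\,(\cosh w-1).
$$

Half the sum of these two expressions is $n(\sinh2w-2w)$, which is (20).

## References

[1] M. E. Fisher, J. Stat. Phys. **34**, 667 (1984).

[2] J. Rambeau and G. Schehr, *Distribution of the time at which $N$ vicious walkers reach their maximal height*, arXiv:1102.1640.

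[3] G. B. Nguyen and D. Remenik, *Extreme statistics of non-intersecting Brownian paths*, arXiv:1611.10294.

[4] G. Moreno Flores, J. Quastel and D. Remenik, *Endpoint distribution of directed polymers in 1+1 dimensions*, arXiv:1106.2716.

[5] G. Schehr, *Extremes of $N$ vicious walkers for large $N$: application to the directed polymer and KPZ interfaces*, arXiv:1203.1658.

[6] J. Baik, K. Liechty and G. Schehr, *On the joint distribution of the maximum and its position of the Airy$_2$ process minus a parabola*, arXiv:1205.3665.

[7] A. Aggarwal and J. Huang, *Strong characterization for the Airy line ensemble*, arXiv:2308.11908.

[8] I. Corwin and A. Hammond, Invent. Math. **195**, 441 (2014).

[9] G. Hargé, Probab. Theory Relat. Fields **130**, 415 (2004).

[10] X. Wu, *Applications of optimal transport to Dyson Brownian motions and beyond*, arXiv:2412.17389.

[11] F. Colomo and A. Sportiello, J. Stat. Phys. **164**, 1488 (2016).

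[12] S. Ganguly and M. Hegde, *Sharp upper tail behavior of line ensembles via the tangent method*, arXiv:2208.08922.

[13] G. B. Nguyen and D. Remenik, *Non-intersecting Brownian bridges and the Laguerre Orthogonal Ensemble*, arXiv:1505.01708.

[14] G. Schehr, S. N. Majumdar, A. Comtet and J. Randon-Furling, Phys. Rev. Lett. **101**, 150601 (2008).

[15] N. Kobayashi, M. Izumi and M. Katori, Phys. Rev. E **78**, 051102 (2008).

[16] M. E. Fisher and M. P. Gelfand, J. Stat. Phys. **53**, 175 (1988).

[17] S. Karlin and Y. Rinott, J. Multivariate Anal. **10**, 467 (1980).

[18] M. Ledoux and B. Rider, Electron. J. Probab. **15**, 1319 (2010).

[19] M. Ledoux, *Deviation inequalities on largest eigenvalues*, in Lecture Notes in Math. **1910** (Springer, 2007).

[20] Yu. Baryshnikov, Probab. Theory Relat. Fields **119**, 256 (2001).

[21] G. W. Anderson, A. Guionnet and O. Zeitouni, *An Introduction to Random Matrices* (Cambridge University Press, 2010).

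[22] A. Edelman and M. La Croix, *The singular values of the GUE (less is more)*, Random Matrices Theory Appl. **4** (2015).
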